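# How Long Is the Right Formula? The Growth Rate of $n$-Round Winning Conditions for Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal logic designed for a graph game should be able to say who wins. For the sabotage game, winning within $n$ rounds takes a formula of length linear in $n$. We study the same question for the *supervised learning game (SLG)* and the *modal logic of supervised learning (SLL)* of Baltag, Li and Pedersen. The shortest SLL formula which expresses, on all finite games, that Teacher can force a win within $n$ rounds has length between $\Omega(\lambda^n/n^6)$ and $O(\lambda^n)$. Here $\lambda=2.893\ldots$ is the real root of $\lambda^3=3\lambda^2-\lambda+2$. The lower bound is unconditional and already holds on acyclic games. On games where Teacher has no links to add, the optimal length is $\Theta(2^n)$.

## 1 Introduction

In the sabotage model of teaching [8], Learner walks through a graph while Teacher deletes one link per round. Let $p$ mark the goal. The formulas $\rho_0=p$ and $\rho_{n+1}=p\lor(\Diamond\top\land\Box\langle-\rangle\rho_n)$ say that Teacher can steer Learner there within $n$ rounds [8,9]. Their length is linear in $n$.

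Baltag, Li and Pedersen [3,4] introduced a richer game, in which the goal counts only if it is reached by correct inferences.

**Definition 1 (SLG).** A *game* consists of a finite set $W$, relations $R_1,R_2\subseteq W^2$, a start $s$ and a goal $g\ne s$. Links in $R_2$ are *correct*. A link is *known* if it lies in $R_1\cap R_2$, *wrong* if it lies in $R_1\setminus R_2$, and *hidden* if it lies in $R_2\setminus R_1$. A path is *correct* if all its links are.

Learner starts with the path $\langle s\rangle$ and extends it by an $R_1$-link in each round. If she cannot, the play is lost. If her path is now correct and ends in $g$, the play is won. Otherwise Teacher does one of the following:

1. he passes;
2. he *adds* a hidden link to $R_1$;
3. he *deletes* a wrong link that is not on her path;
4. he *cuts* a wrong link on her path, which deletes it and shortens the path to the part before its first traversal.

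Teacher *wins in $n$ rounds* if he can ensure a win within $n$ rounds, whatever Learner does.

A pass leaves Learner's step in place. This follows the worked example and the formulas of [3], although the game definition printed there restores the previous path.

In [3], strategies are described by chains
$$\blacksquare\bigcirc_0\blacksquare\bigcirc_1\cdots\blacksquare(p\land[-]_1\bot),$$
where each $\bigcirc_i$ is empty or one of Teacher's three modalities. A chain has linear length, but it fixes the kind of each action in advance. Letting Teacher choose gives the direct definition of winning in $n$ rounds:
$$\omega_0=\bot,\qquad \omega_{n+1}=\blacklozenge\top\land\blacksquare\big((p\land[-]_1\bot)\lor\omega_n\lor\langle+\rangle\omega_n\lor\langle-\rangle_1\omega_n\lor\langle-\rangle_2\omega_n\big).$$
This has length $\Theta(4^n)$. How close to the length of a chain can a definition come? We prove the following.

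- Length $O(\lambda^n)$ suffices on all finite games, where $\lambda=2.893\ldots$
- Length $\Omega(\lambda^n/n^6)$ is necessary, even on finite acyclic games.
- On finite games without hidden links, the optimal length is $\Theta(2^n)$.

Both bounds involving $\lambda$ count words over the letters of Table 1.

**Table 1.** The steps that a winning formula has to tell apart.

| Letter | What Teacher does | Weight (rounds used) |
|---|---|---|
| $\mathsf D_c$ | removes $c$ wrong links | $c\ge1$ |
| $\mathsf A$ | adds one link | $1$ |
| $\mathsf{FD}_c$ | is forced to add at a node with wrong links, then deletes at the next node | $c\ge3$ |
| $\mathsf{FA}_c$ | is forced to add at a node with wrong links, then adds at the next node | $c\ge3$ |

The generating function of the letters is
$$h(x)=\frac{x}{1-x}+x+\frac{2x^3}{1-x}.$$
We define $\lambda>1$ by $h(1/\lambda)=1$, which amounts to $\lambda^3=3\lambda^2-\lambda+2$.

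*Outline.* Section 2 recalls SLL, and Section 3 proves the upper bound. Section 4 builds a game for each word. Section 5 shows that different words need different branches of any winning formula. Section 6 discusses related work and open questions.

## 2 The Logic SLL

### 2.1 Language and Semantics

**Definition 2 (SLL [3]).** Formulas are built from atoms with $\neg$, $\land$ and the modalities $\blacklozenge$, $\langle+\rangle$, $\langle-\rangle_1$, $\langle-\rangle_2$. They are evaluated in a model $\mathcal M=\langle W,R_1,R_2,V\rangle$ at an $R_1$-path $S$. Atoms are read at the last node of $S$, and the modalities are interpreted as follows.

| Formula | Holds iff $\varphi$ holds after |
|---|---|
| $\blacklozenge\varphi$ | extending $S$ by some $R_1$-link |
| $\langle+\rangle\varphi$ | adding some hidden link |
| $\langle-\rangle_1\varphi$ | cutting some wrong link on $S$ |
| $\langle-\rangle_2\varphi$ | deleting some wrong link not on $S$ |

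The duals are $\blacksquare$, $[+]$, $[-]_1$ and $[-]_2$. The *length* $|\varphi|$ is the number of symbols of $\varphi$, with no sharing of subformulas.

We regard a game as a model in which $p$ holds exactly at $g$ and all other atoms are false. An *$n$-round winning formula* for a class of games is a formula that holds at $\langle s\rangle$ in exactly those games of the class which Teacher wins in $n$ rounds.

### 2.2 Preliminary Observations

A *repair* is the addition of a hidden link or the removal of a wrong one. The *children* of a node are the targets of its known links, and its *successors* are the targets of its correct links. Reachability and acyclicity refer to $R_1\cup R_2$.

**Definition 3 (Cost).** Put $\operatorname{cost}(\mathcal M,g)=0$. For $v\ne g$, let $\operatorname{cost}(\mathcal M,v)$ be the least $m$ such that Teacher wins from $v$ in $m$ rounds when he may first make one repair. If there is no such $m$, the cost is $\infty$.

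A cut never shortens a correct initial segment of the path. So the cost of $v$ is the number of rounds Teacher still needs when Learner has just reached $v$ by a correct path. It depends only on the part of the model reachable from $v$.

Let $\Vdash$ be defined like $\vDash$, except that $\langle+\rangle$ and $\langle-\rangle_2$ may also *idle*, that is, leave the model unchanged.

**Lemma 1.**

1. *Let $\varphi$ have modal depth at most $d$. Let $\mathcal M^+$ extend $\mathcal M$ by at least $d$ wrong and at least $d$ hidden links between new nodes. Then $\mathcal M^+,S\vDash\varphi$ iff $\mathcal M,S\Vdash\varphi$.*
2. *At a correct path ending in $v$, truth under $\Vdash$ depends only on the part of the model reachable from $v$.*

*Proof.* Both parts follow by induction on the formula. In (1), repairing a new link corresponds to idling, and enough new links remain for the remaining depth. In (2), the induction runs over all extensions of the given path. Cuts never go back beyond $v$, and a repair outside the initially reachable part corresponds to idling. ∎

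## 3 Short Winning Formulas

### 3.1 Paying for Repairs

We first eliminate Learner's excursions along wrong links. Call a node *clear* if it has a known link and no wrong link.

A *move* at $v\neq g$ is a set of $r\ge0$ repairs, anywhere in the model, after which $v$ is clear. Its *price* is $\max(r,1)$. Put $\kappa(\mathcal M,g)=0$. For $v\ne g$, define by induction on $m$ that $\kappa(\mathcal M,v)\le m$ iff some move of price $c$ yields a model $\mathcal M'$ with $\kappa(\mathcal M',u)\le m-c$ for every child $u$ of $v$.

We use two facts.

- **(K1)** If $\mathcal M'$ arises from $\mathcal M$ by $q$ repairs, then $\kappa(\mathcal M,v)\le\kappa(\mathcal M',v)+q$. Indeed, these repairs can be included in the first move.
- **(K2)** Deleting a wrong link does not increase $\kappa$. Indeed, the same moves can be made with that deletion omitted.

A move is *lazy* in either of two cases:

- $v$ is already clear, and the move has at most one repair;
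- $v$ is not clear, and the move only deletes the wrong links at $v$ and, if $v$ has no known link, adds one link at $v$.

Lazy moves suffice. Any move can be made lazy by dropping some number $q$ of its repairs in a way that lowers its price by $q$. This creates no new children, and by (K1) it raises their values by at most $q$.

**Lemma 2.** $\kappa=\operatorname{cost}$.

*Proof.* (1). We show $\kappa\le\operatorname{cost}$ by induction on the cost $m$ of $v\ne g$. Let Teacher play optimally. Let Learner take a wrong link whenever her path is $\langle v\rangle$ and one is available, and let her move arbitrarily while her path is incorrect.

Since Teacher wins, after some $r<m$ rounds her path is $\langle v\rangle$ and $v$ is clear. He has made at most $r+1$ repairs, and every child now has cost at most $m-r-1$. Hence $\kappa(\mathcal M,v)\le m$.

(2). For the converse, Teacher makes optimal lazy moves in a private copy of the model, one whenever Learner reaches a node by a correct path. In the real game he performs the addition of that move, if it has one, and otherwise one of its deletions, if any. He *owes* the remaining deletions. Thus a move of price $c$ adds $c-1$ links to those owed.

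Whenever Learner takes a wrong link, he cuts it at once. That link is owed, because her node is clear in the private copy. Both models have the same known links, so she is never stuck. Each round is therefore either a correct step or the removal of an owed link, and the number of rounds is at most the sum of the prices. ∎

### 3.2 The Upper Bound

Write $\nabla\psi$ for $\blacklozenge\top\land\blacksquare([-]_1\bot\land\psi)$. At a correct path, it says that the last node is clear and all its children satisfy $\psi$. Formulas with negative index are $\bot$. For $m\ge0$, put
$$
\begin{aligned}
\alpha_m={}&p\lor\nabla\alpha_{m-1}\lor\langle+\rangle\nabla\alpha_{m-1},\\
\beta_m={}&\alpha_m\lor\bigvee_{c=1}^m\langle-\rangle_2^c\nabla\beta_{m-c}\lor\langle+\rangle\nabla\beta_{m-1}\\
&\lor\bigvee_{e=1}^m\langle+\rangle\langle-\rangle_2^e\nabla\big(\alpha_{m-e-1}\lor\langle-\rangle_2\nabla\beta_{m-e-2}\lor\langle+\rangle\nabla\beta_{m-e-2}\big).
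\end{aligned}
$$

**Lemma 3.** *At a correct path ending in $v$, the formula $\beta_m$ holds iff $\operatorname{cost}(\mathcal M,v)\le m$. Moreover, $|\beta_m|=O(\lambda^m)$.*

*Proof.* Each disjunct describes moves and charges their prices, so $\beta_m$ implies $\kappa\le m$. For the converse, assume $\kappa(\mathcal M,v)\le m$ and use induction on $m$.

If $v=g$, or if the model has no wrong link, then $\alpha_m$ holds. Otherwise choose an optimal lazy move. By (K2) we may take it to be nonempty. If it consists of deletions only, or of one addition only, the first line of $\beta_m$ applies.

It remains to treat one addition together with $j\ge1$ deletions. By laziness, $v$ had no known link, so it now has exactly one child $u$. If $u=g$ or no wrong link remains, take $e=j$ and use $\alpha_{m-e-1}$.

Otherwise choose an optimal nonempty lazy move at $u$, with $r$ repairs. Leave one of them at $u$, namely the addition if there is one. The other $r-1$ are deletions, and since $u$ is the only child we can make them already at $v$. The second line of $\beta_m$ now holds with $e=j+r-1$.

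For the length, $|\alpha_m|=O(2^m)$, and so
$$|\beta_m|\le\sum_{c=1}^m|\beta_{m-c}|+|\beta_{m-1}|+2\sum_{c=3}^m|\beta_{m-c}|+O(2^m).$$
Since $h(1/\lambda)=1$, the number $|\beta_m|\lambda^{-m}$ exceeds the maximum of its predecessors by at most $O((2/\lambda)^m)$. These numbers are therefore bounded. ∎

At the start of a game Teacher has no preliminary repair, so one more step is needed.

**Theorem 1.** *The class of all finite games has $n$-round winning formulas of length $O(\lambda^n)$.*

*Proof.* Let $\gamma_n=\delta_n=\bot$ for $n\le0$. For $n\geq1$, put
$$
\begin{aligned}
\gamma_n&=\bigvee_{r=0}^{n-1}\langle-\rangle_2^r\nabla\beta_{n-r-1},\\
\delta_n&=\blacklozenge\top\land\blacksquare\Big(\langle+\rangle\delta_{n-1}\lor\langle-\rangle_1\delta_{n-1}\lor\big(\blacklozenge\top\land\langle+\rangle\langle-\rangle_1([-]_1\bot\land\gamma_{n-2})\big)\Big).
\end{aligned}
$$
Both have length $O(\lambda^n)$, since $\lambda>2$. We show that $\gamma_n\lor\delta_n$ is a winning formula.

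(1). If $\gamma_n$ holds at a correct path, Teacher wins in $n$ rounds as in Lemma 2, starting with $r$ owed deletions. The formula $\delta_n$ also describes a winning strategy. In its last disjunct, he adds a link, lets Learner make one more step, and then makes the indicated cut.

(2). For the converse, (K1) gives the following observation, by keeping only the deletions at $s$.

> $(*)$ Suppose $s$ has a known link, and at most $r$ repairs make $s$ clear with all children of cost at most $n-r-1$. Then $\gamma_n$ holds at $\langle s\rangle$.

If $s$ has a known link and Teacher wins in $n$ rounds, the Learner from part (1) of the proof of Lemma 2 produces such repairs.

(3). Suppose $s$ has no known link. We show by induction on $n$ that $\delta_n$ holds at any path from $s$ at which Teacher wins in $n$ more rounds. Learner has a step, and after any step her path begins with a wrong link $\ell$.

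If she has no further step, Teacher must cut, or add a link at her node. That node is not $s$, since $s$ has the link $\ell$. So the induction hypothesis applies.

If she has a further step, continue the play as in (2) until her path is $\langle s\rangle$ and $s$ is clear. Say this takes $r$ rounds, including the current one. Among the at most $r$ repairs are the cut of $\ell$ and an addition at $s$. Making these two first, we obtain $\gamma_{n-2}$ from $(*)$. So the last disjunct holds. ∎

## 4 A Family of Hard Games

A formula need not simulate the game. It can also use repairs to mark nodes or store information. We now construct games in which this does not help.

### 4.1 Safe Nodes

A *board* is a finite acyclic model in which $p$ holds at a single node, the goal, and the other atoms are false. The goal has no outgoing link. When we combine boards, we identify their goals.

**Definition 4 (Safety).** A node is *$m$-safe* if its cost is at most $m$ after every set of repairs, including the empty set. A rooted board is $m$-safe if its root is.

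Safety is preserved by repairs, and $m$-safe implies $(m+1)$-safe.

A *dead end* is a node other than the goal with no outgoing link. A node is *simple* if it has a correct link and all its wrong links lead to dead ends. In our constructions, every wrong link that we create leads to its own new dead end.

**Lemma 4.** *If $v$ is a simple node of a board $\mathcal M$, then*
$$\operatorname{cost}(\mathcal M,v)=\min_{\mathcal M'}\Big(1+j(\mathcal M')+\max_u\operatorname{cost}(\mathcal M',u)\Big).$$
*Here $\mathcal M'$ ranges over the results of at most one repair in which $v$ has a known link, $j(\mathcal M')$ counts the wrong links at $v$, and $u$ ranges over the children of $v$ in $\mathcal M'$.*

*Proof.* After the preliminary repair, Learner can try every wrong link at $v$. Teacher must cut each at once, or she is stuck. She then moves to a child of greatest cost, or is stuck if there is none. Conversely, cutting at once achieves the bound, since links at $v$ are not reachable from its children. ∎

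A *chooser* is a simple node with at least one wrong link, all of whose correct links are hidden. Lemma 4 has four consequences for a simple node $v$.

- **(S1)** If $v$ has a known link, at most $c$ wrong links with $c\ge1$, and only $m$-safe successors, then $v$ is $(m+c)$-safe.
- **(S2)** If $v$ has a known link and no wrong link, and one repair makes all its successors $m$-safe, then $v$ is $(m+1)$-safe.
- **(S3)** Let $v$ be a chooser with $j$ wrong links. If all its successors are $(m+1)$-safe and one is $m$-safe, then $v$ is $(m+j+1)$-safe.
- **(S4)** Take a path of known links from $v$ through simple nodes. The cost of $v$ is at least the total number of wrong links at these nodes.

For (S1), Teacher deletes a wrong link at $v$ if one remains. For (S2), he makes the repair unless it has been made. For (S3), he adds the link to the $m$-safe successor if $v$ still has no known link, and otherwise (S1) applies. Finally, (S4) follows by induction along the path, since a repair removes at most one of the links counted.

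### 4.2 Cells

Fix $k\ge3$, and put $K=2k+1$ and $T=3K+2$.

**Definition 5 (Cell).** A *cell* is a rooted board with a designated wrong or hidden link, its *key*, such that:

1. the root is $(T+1)$-safe;
2. the root is $T$-safe once the key is repaired;
3. the root has cost $T+1$.

Let $C^-$ have a root with $T+1$ wrong links and a known link to the goal. With one wrong link as key, it is a cell. We also need a cell in which a few deletions cannot replace one addition.

**Lemma 5.** *There is a cell $C^+$ with a hidden key which remains a cell after the deletion of any set of fewer than $K$ wrong links.*

*Proof.* Let $G$ have the following nodes, where $1\le i\le K$ and $a_{i,0}$ stands for $x$.

| Node | Wrong links | Correct links |
|---|---|---|
| $e_{i,l}$, $1\le l\le K+2$ | $2$ | known, to all $e_{i+1,l'}$ (to the goal if $i=K$) |
| $y$ | $0$ | known, to all $e_{1,l}$ |
| $x$ | $0$ | hidden, to $y$ |
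| $f_{i,l}$, $1\le l\le K$ | $l+2i-1$ | known, to $e_{i,l}$ |
| $a_{i,l}$, $1\le l\le K$ | $0$ | known, to $f_{i,l}$ and $a_{i,l-1}$ |

The nodes $e_{i,l}$ with a fixed $i$ form *layer $i$*. Such a node is *light* if it has lost a wrong link.

(1). By (S1) and Lemma 4, $e_{i,l}$ is $2(K-i+1)$-safe, $f_{i,l}$ is $(2K+l+1)$-safe, and $a_{i,l}$ is $(2K+l+2)$-safe.

(2). Suppose $\langle x,y\rangle$ has been added, and $e_{i,l'}$ is light for $l<l'\le K$. We show by induction on $l$ that $a_{i,l}$ is $(2K+l+1)$-safe.

For $l=0$, Teacher makes $e_{i,K+1}$ light at $x$, and $e_{i,K+2}$ light at $y$. All of layer $i$ is then light, so the nodes of layer $1$ are $(2K-1)$-safe. For $l>0$, he makes $e_{i,l}$ light, after which both children of $a_{i,l}$ are $(2K+l)$-safe.

(3). Suppose that:

- $\langle x,y\rangle$ is hidden;
- fewer than $K$ links have been deleted from the layers other than $i$;
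- no link has been deleted at $e_{i,K+1}$ or $e_{i,K+2}$, nor at $e_{i,l'}$ or $f_{i,l'}$ for $l'\le l$.

We show by induction on $l$ that $a_{i,l}$ has cost at least $2K+l+2$. After any one repair, every layer still has a node with two wrong links. So (S4) and Lemma 4 give cost at least $2K+1$ for $y$, and $2K+2$ for $x$. This settles $l=0$.

Let $l>0$. If Teacher deletes a link at $e_{i,l}$ or $f_{i,l}$, the induction hypothesis applies to $a_{i,l-1}$. Otherwise (S4) gives $f_{i,l}$ cost at least $(l+2i-1)+2(K-i+1)=2K+l+1$.

(4). Let $C^+$ consist of two copies of $G$ and a root with known links to all nodes $a_{i,K}$ of both copies. The key is $\langle x,y\rangle$ in the first copy.

By (1), the root is $(T+1)$-safe. Once the key is added, Teacher adds the corresponding link of the second copy, so the root is $T$-safe by (2).

Now delete fewer than $K$ wrong links. Teacher's repair at the root misses one copy of $G$. In that copy, some index $i$ is unaffected by the deletions, and $a_{i,K}$ has cost at least $T$ by (3). So the root has cost $T+1$. ∎

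### 4.3 The Game of a Word

Fix an $n$-round winning formula $\varphi$ for finite acyclic games. Put $d=3^n$ and $H=5d$. For a lower bound we may assume $|\varphi|\le d$. We will choose $k=O(\log n)$, so we may also assume $nK\le d$.

From now on, truth means $\Vdash$. By Lemma 1(1), $\varphi$ remains a winning formula on boards, since unreachable links do not affect the game.

For each $m$, choose finitely many $m$-safe rooted boards such that every $m$-safe rooted board agrees with one of them on all subformulas of $\varphi$. Include a path of $m$ known links to the goal, which has cost exactly $m$. An *$m$-stock* consists of $H$ new copies of each chosen board. To give a node this stock as children is to give it known links to all their roots.

A *word* is a sequence of letters from Table 1 of weight at most $k$ each. Write $\|w\|$ for its total weight, and put $m(w)=T+2+\|w\|$.

**Definition 6 (The procedure $B$).** Given a word $w$ and a nonempty finite family $Y$ of cells, the call $B(w,Y)$ creates and returns a node $v$.

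If $w$ is empty, $v$ is a chooser with one wrong link and with hidden links to the roots of the cells in $Y$.

Otherwise let $w'$ be $w$ without its first letter, and put $m=m(w')$. The first letter determines $v$.

- $\mathsf D_c$: $v$ has $c$ wrong links. Its children are an $m$-stock and $B(w',Y)$.
- $\mathsf A$: $v$ has no wrong link. Its children are an $m$-stock and a *fan*, defined below.
- $\mathsf{FD}_c$ or $\mathsf{FA}_c$: $v$ is a chooser with $c-2$ wrong links and hidden links to $H$ new nodes, the *twins*. The twins have only known links, and they all have the same children.
  - For $\mathsf{FA}_c$, these are an $m$-stock and a fan.
  - For $\mathsf{FD}_c$, they are an $m$-stock, $B(w',Y)$ and a *decoy*. The decoy has two wrong links and starts a path of $m$ known links to the goal.

To build a fan, take a new family $Z$ of cells, consisting of one copy $z_0$ of $C^-$ and of copies of $C^+$. For $z_0$, make one call $B(w',Y\cup(Z\setminus\{z_0\}))$. For every other $z\in Z$, make $K$ calls $B(w',Z\setminus\{z\})$. The nodes returned for $z$ form its *bundle*, and the fan is the union of the bundles.

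For $z\ne z_0$, the *unit* of $z$ consists of the cell $z$ and everything created by its $K$ calls, excluding the goal. The nodes and wrong links created by a call do not depend on its second argument. So all units have a common pattern of nodes and wrong links, independent of $Z$. Choose $Z$ so that there are $H$ units for each set $F$ of fewer than $K$ wrong links of this pattern. Delete $F$ from those units, and call $F$ their *kind*.

The nodes returned by the calls for $w'$ are the *inner nodes* of $B(w,Y)$.

**Lemma 6.** *The node $v=B(w,Y)$ has the following properties:*

1. *it is $(m(w)+1)$-safe;*
2. *it is $m(w)$-safe once the key of some cell in $Y$ is repaired;*
3. *its cost is $m(w)+1$.*

*Proof.* We use induction on $w$. The empty word is covered by (S3) and Lemma 4.

For $\mathsf D_c$, (S1) gives (1) and (2). For (3), suppose Teacher deletes a link at $v$. Then the inner node gives cost $1+(c-1)+(m+1)$. If he does anything else, the path in the stock gives cost at least $1+c+m$.

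Next let $u$ be the node $v$ in case $\mathsf A$, or a twin in the remaining cases. We claim that $u$ is $(m+2)$-safe, is $(m+1)$-safe once a key in $Y$ is repaired, and has cost $m+2$. The first assertion holds because all its children are $(m+1)$-safe.

Suppose $u$ has a decoy. If a key in $Y$ is repaired, one deletion at the decoy makes all children $m$-safe. If nothing has been repaired, a single repair cannot affect both the decoy and the inner node, and each has cost $m+1$.

Suppose $u$ has a fan. If a key in $Y$ is repaired, repairing the key of $z_0$ makes all children $m$-safe. If nothing has been repaired, a single repair leaves some bundle unaffected. Indeed, a repair in a cell $z\in Z$ does not affect the bundle of $z$, and any other repair affects at most one bundle.

Moreover, every bundle has a node of cost $m+1$. This is because the deletions defining the kinds miss at least one of its calls, and by Lemma 5 they leave $Z$ a family of cells.

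The claim settles case $\mathsf A$. The other two cases follow from it by (S3) and Lemma 4. ∎

For nonempty $w$, let $u$ be $v$ in cases $\mathsf D_c,\mathsf A$, and one of the twins in cases $\mathsf{FD}_c,\mathsf{FA}_c$. To *trim* the call is to remove from $R_1$ and $R_2$ the link from $u$ to the inner node or, if there is a fan, the links from $u$ to the bundle of one cell $z\ne z_0$.

**Lemma 7.** *After trimming, $v$ is $m(w)$-safe. Twins remain $(m(w)-1)$-safe after the removal of any links to inner nodes.*

*Proof.* For $\mathsf D_c$, apply (S1). In the other cases, one repair makes all remaining children of $u$ $m$-safe: a deletion at the decoy, or the addition of the key of $z$. So $u$ is $(m+1)$-safe, which settles $\mathsf A$.

Every twin is $(m+2)$-safe, whichever links to inner nodes it keeps, so (S3) settles the remaining cases. Finally, $m+2\le m(w)-1$ because $c\ge3$. ∎

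## 5 The Lower Bound

### 5.1 Following a Formula Downwards

Put $\varphi$ in negation normal form, with the duals as primitives. This preserves the number of modalities. The *complement* of a subformula is the negation normal form of its negation. It has the same syntax tree with dual labels.

For each word we follow one branch of this tree and make at most one repair per modality. The *current board* is the board with the repairs made so far. The calls enclosing a given call contribute fewer than $nK$ further deletions. Thus every call we meet differs from Definition 6 by at most $2d$ repairs.

A formula *separates* at a call $B(w,Y)$ if it holds at all $m(w)$-safe rooted boards and fails, in the current board, at the node returned. Such a formula determines $m(w)$. By Lemma 6(1), this is the largest $m$ such that the formula holds at all $m$-safe rooted boards.

Consider a call for a nonempty word, returning $v$. Let $\mathcal B$ arise from the current board by removing some links to inner nodes, possibly none. Let $\mathcal A$ arise by removing further such links. Suppose $\theta$ is true in $\mathcal A$ and false in $\mathcal B$ at a common path, which starts at $v$ and ends in $v$, a dead end of $v$, or a twin.

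The *descent* preserves this situation by the following rules.

1. At $\land$ or $\lor$, pass to an argument that is true in $\mathcal A$ and false in $\mathcal B$.
2. At a diamond of Teacher, choose a witness of its truth in $\mathcal A$. At a box of Teacher, choose a witness of its failure in $\mathcal B$. Apply the witness to both boards. This is possible since they have the same wrong and hidden links.
3. At $\blacklozenge$ or $\blacksquare$, choose a witness in the same way. If the link is present in both boards, follow it. Otherwise stop.

A link followed in rule 3 leads to a dead end or a twin. Every other target has the same reachable part in both boards, so Lemma 1(2) excludes it.

**Lemma 8.** *However the witnesses are chosen, the descent stops at a formula $\blacksquare\psi$ such that $\psi$ separates at the call of an inner node.*

*Proof.* No literal distinguishes the boards, so the descent stops. It can stop only at some $\blacksquare\psi$, with $\psi$ false at an inner node. Since $\blacksquare\psi$ holds in $\mathcal A$, the formula $\psi$ holds at all roots of the stock. Every board chosen for the stock still has an unrepaired copy, as $H>2d$. Hence $\psi$ holds at all $m(w')$-safe rooted boards. ∎

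Call an occurrence of $\blacklozenge$ or $\blacksquare$ on the branch an *advance* if its witness is a known link. Advances can be recognized from the branch alone. At a dead end, neither $\blacklozenge$ nor $\blacksquare$ can distinguish the boards. At a correct path, neither $\langle-\rangle_1$ nor $[-]_1$ can. So an occurrence is an advance exactly when it is not followed by $\langle-\rangle_1$ or $[-]_1$ before the next $\blacklozenge$ or $\blacksquare$.

The next lemma says that the stock hides an inner node that has become safe.

**Lemma 9.** *Take two versions of a call with first letter $\mathsf D_c$ or $\mathsf{FD}_c$, each obtained by at most $2d$ repairs and by removing links to the inner node. Suppose that:*

- *in each version, the inner node is $m(w')$-safe or has no incoming link;*
- *the versions have the same wrong links at $v$ and at the decoy, if there is one;*
- *$v$ has a known link in both versions or in neither.*

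*Then they agree on all subformulas of $\varphi$ at $\langle v\rangle$, at paths to the same dead end of $v$, and at paths to any two twins.*

*Proof.* We use induction on the subformula, matching each step in one version by a step in the other. At most $d$ further repairs occur, so unrepaired stock copies remain available.

Deletions and cuts at $v$ or the decoy are copied. An addition that gives $v$ its first known link is matched by such an addition. Every other repair is matched by idling. The three conditions are preserved.

A step to a dead end or to the decoy is copied, and a step to a twin is matched by a step to any available twin. The two decoys have the same reachable part. Every other step reaches an $m(w')$-safe node. It is matched by a step to an unrepaired stock copy satisfying the same subformulas. ∎

### 5.2 The Trace of a Letter

**Lemma 10.** *Let $\chi$ be a subformula of $\varphi$ or the complement of one, and suppose it separates at $B(w,Y)$. Suppose that $w$ is nonempty and that $Y$ was built with both a wrong key and a hidden key. Then the branch can be continued from $\chi$ through a segment that ends with an advance and satisfies Table 2.*

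*If the last advance is $\blacksquare\psi$, then $\psi$ separates at an inner call. It can be $\blacklozenge\psi$ only for $\mathsf{FD}_c$, and then the complement of $\psi$ separates at an inner call. If there are two advances, the argument of the first fails at some $(m(w)-1)$-safe rooted board.*

**Table 2.** The segment for each first letter, with modalities read as they occur in $\chi$.

| Letter | Advances | Before the first advance | In the whole segment |
|---|---|---|---|
| $\mathsf D_c$ | 1 | no $\langle+\rangle$, and at most $k$ of $\langle-\rangle_2$ | |
| $\mathsf A$ | 1 | some $\langle+\rangle$, or at least $K$ of $\langle-\rangle_2$ | |
| $\mathsf{FA}_c$ | 2 | some $\langle+\rangle$ | at least two $\langle+\rangle$, or at least $K$ of $\langle-\rangle_2$ |
| $\mathsf{FD}_c$ | 2 | some $\langle+\rangle$, or more than $k$ of $\langle-\rangle_2$ | if the last advance is $\blacksquare$: at most one $\langle+\rangle$, and fewer than $K$ of $\langle-\rangle_2$ |

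*Proof.* Let $\mathcal B$ be the current board, and let $\mathcal A$ be a trimming of it, chosen as described below. By Lemma 7, $\chi$ is true in $\mathcal A$ and false in $\mathcal B$. So the descent can start.

(1). *The letter $\mathsf D_c$.* Suppose we meet $\langle+\rangle\theta$, or we meet $\langle-\rangle_2\theta$ with a witness other than a deletion at $v$. Applying the witness to $\mathcal A$ makes $\theta$ true.

In $\mathcal B$, use the same modality to repair a key in $Y$ of the appropriate sort, idling if that key is already repaired. Then $\theta$ is false, since the diamond was false. But the inner node is now $m(w')$-safe, by Lemma 6(2). This contradicts Lemma 9.

So no $\langle+\rangle$ occurs, and each $\langle-\rangle_2$ uses one of the at most $k$ wrong links at $v$.

(2). *Entering a twin.* For $\mathsf{FA}_c$ and $\mathsf{FD}_c$, trim at a twin $u$ such that $\langle v,u\rangle$ is still hidden. The descent can enter no other twin, by Lemma 1(2).

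Suppose adding $\langle v,u\rangle$ witnesses the failure of a $[+]$. Take another twin $u'$ whose link is still hidden. Exchanging $u$ and $u'$ is an automorphism of $\mathcal B$ that fixes the path. So we may choose $\langle v,u'\rangle$ as the witness instead.

With these choices, $\langle v,u\rangle$ must be added by a $\langle+\rangle$ before the first advance.

(3). *The letters $\mathsf A$ and $\mathsf{FA}_c$.* Say that a repair *touches* a unit if its link has an endpoint there. The deletions defining the kinds of this fan do not count. A repair touches at most two units, so at least $H-4d\ge3$ units of each kind remain untouched throughout. Trim the bundle of an untouched unit $z$ of kind $\emptyset$.

Suppose that so far we have met fewer than $K$ of $\langle-\rangle_2$, and no $\langle+\rangle$ except the one from (2). We maintain the following invariant: the only repairs touching unit $z$ are deletions made by these $\langle-\rangle_2$. Let $F$ be the set of links so deleted. Then $|F|<K$.

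For an untouched unit $z'\neq z$ of kind $F$, exchanging the two units is an automorphism of $\mathcal B$ that fixes the path. To see this, note that calls pass on their second argument either whole or not at all. So a chooser outside the two units has hidden links to both cells or to neither. The links leaving the two units correspond under the exchange.

Suppose a repair touching unit $z$ witnesses the failure of a box. Choose such a $z'$ which this repair does not touch, and use the image of the repair as the witness. The image does not touch unit $z$, so the invariant is preserved.

The descent cannot stop while the invariant holds. Otherwise some $\blacksquare\psi$ would be true in $\mathcal A$, with $\psi$ false at a node of the bundle of $z$. By the automorphism, $\psi$ would also be false at a node of the bundle of $z'$, which is a child of the current node in $\mathcal A$. Together with (2), this gives the second and third rows.

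(4). *The letter $\mathsf{FD}_c$.* Call a witness of $\langle-\rangle_2$ *local* if it deletes a link at $v$ or the decoy. There are at most $c\le k$ local witnesses. Interrupt the descent at the first of the following events:

- a $\langle+\rangle$ whose witness does not give $v$ its first known link;
- the $(k+1)$-th $\langle-\rangle_2$ with a witness that is not local.

If there is no interruption, the segment has at most one $\langle+\rangle$ and at most $2k<K$ of $\langle-\rangle_2$. With (2), this gives the last row.

Otherwise let $\theta$ be the argument of the interrupting diamond. It is true in the board $\mathcal A'$ obtained by applying the witness to $\mathcal A$. As in (1), it is false in $\mathcal B$ once a key in $Y$ of the appropriate sort is repaired. Let $\mathcal A''$ be $\mathcal A'$ with all links to the inner node removed. By Lemma 9, $\theta$ is false in $\mathcal A''$.

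In particular, the first advance has not yet occurred, since $\mathcal A'$ and $\mathcal A''$ have the same part reachable from $u$. This gives the required modalities before the first advance.

Now apply the witness to the current board. Continue by a descent with the *complement* of $\theta$, which is true in $\mathcal A''$ and false in $\mathcal A'$. By Lemma 8, it stops at a $\blacksquare$ whose argument separates at the inner call. In $\chi$, that modality is a $\blacklozenge$.

(5). Whenever there are two advances, the argument of the first distinguishes two versions of a twin, so it fails at one of them. Both are $(m(w)-1)$-safe by Lemma 7. ∎

### 5.3 Counting Branches

**Theorem 2.** *Every $n$-round winning formula for finite acyclic games contains $\Omega(\lambda^n/n^6)$ occurrences of modalities.*

*Proof.* Put $L=n-T-3$, and take a word $w$ of weight $L$. Then $m(w)=n-1$. Create a start node $s$ whose children are an $(n-1)$-stock and $B(w,\{C^+,C^-\})$.

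By Lemma 6(3), Teacher does not win this game in $n$ rounds. He does if the link to $B(w,\{C^+,C^-\})$ is removed. So $\varphi$ distinguishes the two boards. The descent, with $s$ in the role of $v$, gives a subformula that separates at this call.

Now apply Lemma 10 once for each letter of $w$. Its hypothesis on keys holds for every call, by construction. We obtain a branch ending with an advance.

We claim that this branch determines $w$. Its first advance ends the initial segment. Suppose we know where the segment of a letter starts, whether it is read directly or in complement, and the value $M=m(\cdot)$ of the remaining word. Lemma 10 identifies the letter as follows.

1. If no $\langle+\rangle$ and at most $k$ of $\langle-\rangle_2$ precede the next advance, the letter is some $\mathsf D_c$.
2. Otherwise, if the argument of that advance holds at all $(M-1)$-safe rooted boards, the letter is $\mathsf A$.
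3. Otherwise the segment has two advances. If the second is $\blacklozenge$, the letter is some $\mathsf{FD}_c$, and we pass to the complement. If it is $\blacksquare$, the last column of Table 2 decides between $\mathsf{FD}_c$ and $\mathsf{FA}_c$.

The separating formula at the end of the segment determines the next value of $M$, and hence $c$. This proves the claim. Different words therefore end at different occurrences of modalities in $\varphi$.

It remains to count the words. Let $N_L$ be the number of sequences of letters of total weight $L$, without the bound $k$. Its generating function is
$$\frac1{1-h(x)}=\frac{1-x}{1-3x+x^2-2x^3}.$$
The two other roots of $t^3-3t^2+t-2$ are complex conjugates of modulus $\sqrt{2/\lambda}<1$. Hence $N_L=\Theta(\lambda^L)$.

There are three letters of each weight $c>k$. So the number of sequences containing such a letter is at most
$$3\sum_{c>k}\ \sum_{i=0}^{L-c}N_iN_{L-c-i}=O(L\lambda^{L-k}).$$
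Take $k=\lceil\log_\lambda n\rceil+k_0$ for a sufficiently large constant $k_0$. Then $\Omega(\lambda^L)$ words remain. Since $L=n-6k-8$, this is $\Omega(\lambda^n/n^6)$. ∎

Theorems 1 and 2 together give the main result.

**Theorem 3.** *For finite games, and also for finite acyclic games, the least length of an $n$-round winning formula lies between $\Omega(\lambda^n/n^6)$ and $O(\lambda^n)$. In particular, its $n$-th root tends to $\lambda$.*

Removing wrong links is by itself enough to force exponential length.

**Theorem 4.** *For finite games without hidden links, the least length of an $n$-round winning formula is $\Theta(2^n)$.*

*Proof.* Here Teacher can win only if $s$ has a known link, so $\gamma_n$ is a winning formula. Drop all disjuncts beginning with $\langle+\rangle$. Then $|\beta_m|\le\sum_{c=1}^m|\beta_{m-c}|+O(m^2)$, which gives $|\gamma_n|=O(2^n)$.

For the lower bound, replace each subformula $\langle+\rangle\psi$ by $\bot$. Lemma 1(1) then needs only new wrong links, and we can restrict all boards to those without hidden links. Use only the letters $\mathsf D_c$, with no bound on $c$. Let the empty word return a node with a single known link to the goal, and put $m(w)=\|w\|$.

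Parts (1) and (3) of Lemma 6, and Lemmas 7 and 8, hold as before. Apply the descent once at the start and once for each letter. Each segment has one advance, whose argument determines the remaining weight. So the $2^{n-2}$ words of weight $n-1$ end at different modalities. ∎

## 6 Conclusion and Future Work

**Summary.** SLL can express winning in $n$ rounds, but no definition that works on all finite games comes near the linear length of the chains of [3]. The base $4$ of the direct definition can be lowered to $\lambda=2.893\ldots$ and no further. Without hidden links the optimal base is $2$. In contrast, one extra modality for "Teacher takes some action or passes" makes $\omega_n$ linear. So eliminating that modality costs an exponential increase in length.

**Relevant and Future Research.** The game and the logic are due to Baltag, Li and Pedersen [3,4]. They build on sabotage logic, on its use for teaching [8], and on relation-changing modalities [2]. We know of no earlier lower bound on the length of winning formulas in SLL.

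Counting the branches of a formula that separates models is the method of Adler and Immerman [1]. The closest earlier result is that of French, van der Hoek, Iliev and Kooi [7], who used this method to show that a modality for unions of relations is exponentially succinct over basic modal logic. Further modal lower bounds appear in [5,10,11]. In these results, the formulas being bounded cannot change their models. The stocks, cells and twins used here serve to control formulas that can. The view of Teacher's repairs as preparations along Learner's route resembles the surveillance game of Fomin et al. [6].

Several questions remain. We do not know whether the factor $n^6$ can be removed. Our games are very large compared with $n$, so the lower bound does not cover formulas that need only be correct on games with polynomially many nodes. Finally, [3] asks about extending SLL by least fixpoints. It would be interesting to know how much they can shorten the description of a deadline.
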